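# Minimal consumption between the flat and the round Earth: where Hohmann-type transfers are optimal

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cerf, Haberkorn and Trélat have joined the flat Earth model to the round one by a family of control systems with a gravity parameter $\lambda_1\in[0,1]$ and a curvature parameter $\lambda_2$. We ask for which parameters the classical solution of the coplanar transfer problem is valid: raise the apocenter, move the pericenter, lower the apocenter. The final time and the orientation of the orbits are free, both orbits turn in the same sense, and the minimal consumption is understood as an infimum. Without altitude constraint, the classical solution holds for all pairs of orbits exactly when $1/2\leqslant\lambda_2\leqslant1$, except at $(\lambda_1,\lambda_2)=(1,1/2)$, where the infimum is zero. For $0<\lambda_2<1/2$ the altitudes split into at most three layers, and we solve the problem for transfers confined to one layer. In two of the layers, slow spirals or single impulses replace the Hohmann transfer. These results follow from theorems on general central fields, including a necessary and sufficient condition for the classical solution to hold in a field whose circular orbits are stable. For transfers in the equatorial plane of an oblate planet, above its surface, this condition is $J_2\leqslant2/15$.

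**Keywords:** orbit transfer problem; Hohmann transfer; central field; global optimality; continuation.

## 1 Introduction

In the Kepler field, the cheapest transfer between coplanar orbits with free time and free orientation is well known. The two-impulse maneuver of Hohmann [7] was proved optimal among two-impulse transfers in [1]. Transfers with any number of impulses were treated in [9, 13], and by Green's theorem in [5]; see [10, 15] for further references. The solution obeys a simple rule: raise the apocenter, move the pericenter from there, and lower the apocenter if necessary.

Less is known for other fields. The Hohmann, bi-elliptic and bi-parabolic transfers have been adapted in closed form to the equatorial plane of an oblate planet [3, 4]. A Hohmann maneuver on the sphere is described in [11]. For the Schwarzschild spacetime, the analysis of [6] rests on the necessary conditions of primer vector theory [8], which are also used numerically for perturbed low orbits in [12]. To our knowledge, none of these works gives a lower bound valid for all thrust programs, and the force laws for which the rule holds have not been identified.

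The continuation of Cerf, Haberkorn and Trélat [2] leads naturally to this problem. It deforms a flat Earth, which has no orbits at all, into the round Earth, where the rule holds. *How round must the Earth be for the rule to hold, and what replaces it before that?*

We show that the rule holds on the second half of the deformation, $1/2\leqslant\lambda_2\leqslant1$, with one degenerate exception. Both bounds are sharp, so the round Earth is the last model of the family for which it holds. On the first half we compute the minimal consumption layer by layer. The same analysis proves that, among equatorial trajectories, the Hohmann transfer from a low orbit to the geostationary orbit remains globally optimal when the $J_2$ term is included.

Several of our tools are classical. Apsides are used as state variables in [14], the comparison of maneuvers by the sign of a mixed derivative is in the spirit of [5], and the splitting of an impulse into small burns is standard [10]. The main new ingredient is an inequality for truncated apsides (Lemma 4), which also covers trajectories that pass through escape or collision states.

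The rest of this section states the problem and reduces it to a problem in a central field. Section 2 treats three classes of central fields. Section 3 applies the results to the continuation and to oblate planets. Two approximation lemmas are proved in the appendix.

### 1.1 The continuation family and the optimal control problem

The family of [2] is

$$
\begin{aligned}
\dot h&=v_h, &\dot v_x&=\frac{T_{\max}}{m}u_x-\lambda_2\frac{v_xv_h}{r_T+h},\\
\dot m&=-\beta T_{\max}\|u\|,\qquad &\dot v_h&=\frac{T_{\max}}{m}u_h-\frac{\mu}{(r_T+\lambda_1h)^2}+\lambda_2\frac{v_x^2}{r_T+h},
\end{aligned}\tag{1}
$$

with $\|u\|\leqslant1$. Here $h$ is the altitude, $v=(v_x,v_h)$ the velocity, $m$ the mass and $r_T$ the radius of the Earth. We omit the downrange, which is free and does not enter (1). The flat Earth corresponds to $\lambda_1=\lambda_2=0$ and the round Earth to $\lambda_1=\lambda_2=1$. We take $\lambda_1\in[0,1]$ and allow every $\lambda_2>0$.

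Trajectories must stay in an open interval of altitudes $\mathcal H\subset(-r_T,+\infty)$. An *orbit* is a periodic or constant solution $(h,v_x,v_h)$ with $u=0$ and $v_x>0$. It is *circular* if it is constant. For two orbits we set

$$\Delta(\mathcal O_0,\mathcal O_1)=\inf\frac1\beta\ln\frac{m(0)}{m(t_f)},$$

where the infimum is over all $t_f$ and all trajectories from $\mathcal O_0$ to $\mathcal O_1$. We do not claim that it is attained.

### 1.2 Equivalent central field model

Set $r=r_T+h$, $\rho=r_T(r/r_T)^{\lambda_2}$ and $k=d\rho/dr=\lambda_2\rho/r$. Let $U(\rho)$ be the potential defined by $dU/dh=\mu/(r_T+\lambda_1h)^2$. With the time $d\tau=k\,dt$ and the control $f=T_{\max}u/(km)$, the system (1) becomes

$$\dot\rho=v_h,\qquad \dot v_x=-\frac{v_xv_h}{\rho}+f_x,\qquad \dot v_h=\frac{v_x^2}{\rho}-U'(\rho)+f_h,\tag{2}$$

and the cost becomes $\int\|f\|\,d\tau$. These are the equations of planar motion in the central potential $U$. For instance, $U$ is proportional to $\rho^{1/\lambda_2}$ if $\lambda_1=0$, and to $-\rho^{-1/\lambda_2}$ if $\lambda_1=1$.

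We therefore study (2) for any smooth $U$ with $U'>0$ on an open interval $\mathcal R\subset(0,+\infty)$ of allowed radii. The angular velocity, speed and angular momentum of the circular orbit of radius $\rho$ are

$$\Omega=\sqrt{U'/\rho},\qquad c=\rho\Omega,\qquad \ell=\rho^2\Omega.$$

Our lower bounds hold for all integrable controls $f$. Our upper bounds use arbitrarily small controls in a compact range of radii, which are admissible for (1). Hence the results do not depend on $T_{\max}$. Reversing time and the sign of $v_h$ shows that the problem for (2) is symmetric in the two orbits.

### 1.3 Stable fields and the apsidal rule

Let $E=\|v\|^2/2+U(\rho)$, $L=\rho v_x$ and $\mathbf e=(1,0)$. Then

$$\dot E=v\cdot f,\qquad \dot L=\rho\,\mathbf e\cdot f.\tag{3}$$

Moreover $E=v_h^2/2+V_L(\rho)$, where $V_L(s)=U(s)+L^2/(2s^2)$ and $V_L'(s)=(\ell(s)^2-L^2)/s^3$. For $a<b$ in $\mathcal R$, define $\omega=\omega(a,b)>0$ by

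$$\omega^2=\frac{2(U(b)-U(a))}{b^2-a^2}.$$

This is the mean of $\Omega(s)^2$ over $[a,b]$ for the measure $d(s^2)$. Thus $\omega$ extends smoothly to the diagonal, with $\omega(a,a)=\Omega(a)$.

We call the field *stable* if $\ell'>0$ on $\mathcal R$. Then $V_L'$ has at most one zero, where it passes from negative to positive values. For $a<b$ and $L>0$, the equation $V_L(a)=V_L(b)$ means $L=ab\omega$. There is therefore exactly one orbit $\mathcal O(a,b)$ with pericenter $a$ and apocenter $b\geqslant a$. Its speeds at the pericenter and at the apocenter are

$$P(a,b)=b\,\omega,\qquad Q(a,b)=a\,\omega.$$

If $a<b$, then $\ell(a)<L<\ell(b)$, that is, $P>c(a)$ and $Q<c(b)$. Subscripts $a,b$ will denote partial derivatives. Differentiating $\omega^2$ gives

$$P_b=\frac{c(b)^2-Q^2}{\omega(b^2-a^2)}>0,\qquad Q_a=\frac{P^2-c(a)^2}{\omega(b^2-a^2)}>0.\tag{4}$$

Let $\mathcal O_i=\mathcal O(a_i,b_i)$ and $B\geqslant\max(b_0,b_1)$. The maneuver
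$$\mathcal O_0\to\mathcal O(a_0,B)\to\mathcal O(a_1,B)\to\mathcal O_1$$
uses three horizontal impulses at apsides. Its cost is

$$C(B)=\sum_{i=0}^1\big(P(a_i,B)-P(a_i,b_i)\big)+|Q(a_1,B)-Q(a_0,B)|.\tag{5}$$

For $B=\max(b_0,b_1)$ it is the *Hohmann-type transfer*, which has at most two impulses. We say that the *apsidal rule* holds if the field is stable and, for all pairs of orbits,

$$\Delta(\mathcal O_0,\mathcal O_1)=\inf\{C(B)\ :\ B\in\mathcal R,\ B\geqslant\max(b_0,b_1)\}.\tag{6}$$

## 2 Analysis of the optimal control problem in a central field

### 2.1 Preliminary results

A trajectory of (2) is *regular* if $\rho(\cdot)$ is a nonconstant polynomial, $v_x(\cdot)$ is a positive polynomial, and $v\neq c(\rho)\mathbf e$ at all times. The next two lemmas are proved in the appendix.

**Lemma 1.** *For every trajectory on $[0,T]$ there are regular trajectories with the same end values of $(\rho,v_h)$, whose components $(\rho,v_x)$ converge uniformly to $(\rho,|v_x|)$, and whose costs converge to its cost.*

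**Lemma 2.** *Each of the following numbers is a limit of costs of exact transfers that stay in a fixed compact subset of $\mathcal R$ and whose controls tend uniformly to zero:*

1. *(impulse) $\|v^1-v^0\|$, for two orbits of a stable field that pass through the same radius with velocities $v^0$ and $v^1$;*
2. *(slow spiral) $\int_{\rho_0}^{\rho_1}|\ell'(s)|\,ds/s$, for two circular orbits of radii $\rho_0<\rho_1$ in any field, in either direction.*

The lower bounds use the Jacobi integral. For $w\in\mathbb R$ and $s\in\mathcal R$, set

$$G_{w,s}(\rho)=\int_s^\rho2\sigma\big(\Omega(\sigma)^2-w^2\big)\,d\sigma .$$

Expanding the square gives

$$\|v+w\rho\,\mathbf e\|^2+G_{w,s}(\rho)=2(E+wL)-2U(s)+w^2s^2.\tag{7}$$

When this quantity is nonnegative, we denote its square root by $\Phi_{w,s}(\rho,v)$. By (3), the time derivative of (7) is $2(v+w\rho\mathbf e)\cdot f$. Differentiating $(\Phi_{w,s}^2+\varepsilon)^{1/2}$ and letting $\varepsilon\to0$, we obtain

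$$\Big|\big[\Phi_{w,s}\big]_{\tau_0}^{\tau_1}\Big|\leqslant\int_{\tau_0}^{\tau_1}\|f\|\,d\tau\qquad\text{if }G_{w,s}(\rho(\cdot))\geqslant0\text{ on }[\tau_0,\tau_1].\tag{8}$$

The function $G_{\omega(a,b),a}$ vanishes at $a$ and $b$, and it is concave in $\rho^2$ when $\Omega'\leqslant0$. Hence

$$\Omega'\leqslant0\quad\Longrightarrow\quad G_{\pm\omega(a,b),a}\geqslant0\ \text{ on }[a,b].\tag{9}$$

### 2.2 Characterization of the apsidal rule

In this subsection the field is stable. For $a<b$, set

$$q=\frac ab,\qquad X=\frac{c(a)^2}{PQ},\qquad Y=\frac{c(b)^2}{PQ},\qquad S^\pm=P\pm Q.$$

**Lemma 3.** *One has*

$$S^\pm_b=\frac{a\,\omega\,(Y\mp1)}{b\mp a},\qquad S^\pm_{ab}=\frac{ab\,S^\pm}{(b^2-a^2)^2}\Big((1\pm X)(1\pm Y)-(1\pm q)(1\pm q^{-1})\Big).\tag{10}$$

*If $\Omega'\leqslant0$ on $[a,b]$, then $X,Y\in[q,1/q]$ and $S^-_{ab}\geqslant0$. If $\Omega'>0$ on $[a,b]$, then $S^-_{ab}<0$.*

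*Proof.* Put $D=U(b)-U(a)$ and $N=b^2-a^2$. Then $(S^\pm)^2=2D(b\pm a)/(b\mp a)$, while $U'(a)/D=2bX/N$ and $U'(b)/D=2aY/N$. It follows that

$$(\ln S^\pm)_a=-\frac{b(X\mp1)}N,\qquad(\ln S^\pm)_b=\frac{a(Y\mp1)}N,\qquad(\ln S^\pm)_{ab}=\frac{2abXY\mp(a^2+b^2)}{N^2}.$$

This gives (10), since $S_{ab}/S=(\ln S)_{ab}+(\ln S)_a(\ln S)_b$.

The inequalities $P>c(a)$ and $Q<c(b)$ mean $X<1/q$ and $Y>q$. Also $X=q\,\Omega(a)^2/\omega^2$ and $Y=\Omega(b)^2/(q\omega^2)$. If $\Omega'\leqslant0$, then $X\geqslant q$ and $Y\leqslant1/q$. The minimum of $(1-X)(1-Y)$ on $[q,1/q]^2$ is $(1-q)(1-1/q)$, so $S^-_{ab}\geqslant0$. If $\Omega'>0$, then $X<q$ and $Y>1/q$, so $S^-_{ab}<0$. □

At any time along a regular trajectory, $\{s\in\mathcal R: V_L(s)\leqslant E\}$ is an interval containing $\rho$. Let $a<b$ be its endpoints. They are the current apsides when they belong to $\mathcal R$, but they may also be endpoints of $\mathcal R$.

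**Lemma 4.** *Assume $\Omega'\leqslant0$. Consider a regular trajectory with $A<\rho(\cdot)\leqslant B$, where $A,B\in\mathcal R$. Then $\hat a=\max(a,A)$ and $\hat b=\min(b,B)$ are Lipschitz functions of time, and almost everywhere*

$$P_b(\hat a,\hat b)\Big|\frac{d\hat b}{d\tau}\Big|+Q_a(\hat a,\hat b)\Big|\frac{d\hat a}{d\tau}\Big|\leqslant\|f\|.\tag{11}$$

*Proof.* An endpoint $s\in\{a,b\}$ that lies in $\mathcal R$ is a simple root of $V_L=E$. It is therefore locally smooth in time, and (3) gives

$$\dot s=\xi(s)\cdot f,\qquad \xi(s)=\frac{v-w\rho\,\mathbf e}{s(\Omega(s)^2-w^2)},\qquad w=\frac L{s^2}.$$

For this $w$, the identity (7) gives $\|v-w\rho\mathbf e\|^2=-G_{w,s}(\rho)$. The conditions $a<A$ and $b>B$ are open in time, because $V_L<E$ on $(a,b)$. Hence $\hat a$ and $\hat b$ are Lipschitz. Their derivatives vanish almost everywhere on $\{a\leqslant A\}$ and on $\{b\geqslant B\}$ respectively. Three cases remain.

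*Case $A<a$, $b<B$.* By (4),

$$P_b\,\xi(b)=\frac{bv-a\omega\rho\,\mathbf e}{\omega(b^2-a^2)},\qquad Q_a\,\xi(a)=\frac{b\omega\rho\,\mathbf e-av}{\omega(b^2-a^2)}.\tag{12}$$

Thus $P_b\dot b\pm Q_a\dot a=(v\pm\omega\rho\mathbf e)\cdot f/S^\pm$. Evaluating the right-hand side of (7) at the pericenter gives

$$\|v\pm\omega\rho\,\mathbf e\|^2=(S^\pm)^2-G_{\omega,a}(\rho).$$

By (9), $|P_b\dot b\pm Q_a\dot a|\leqslant\|f\|$ for both signs, which is (11). For later use, note that (12) gives $P_b\,\xi(b)=\mathbf e$ at the pericenter and $Q_a\,\xi(a)=\mathbf e$ at the apocenter of any noncircular orbit.

*Case $a\leqslant A$, $b<B$.* From $V_L(A)\leqslant V_L(b)$ we get $0<w\leqslant w_*<\Omega(b)$, where $w=L/b^2$ and $w_*=Q(A,b)/b$. Moreover,

$$\|\xi(b)\|^2=\int_\rho^b\frac{2\sigma}{b^2}\left(\frac{\Omega(\sigma)^2-\Omega(b)^2}{(\Omega(b)^2-w^2)^2}+\frac1{\Omega(b)^2-w^2}\right)d\sigma.$$

The integrand is positive and increases with $w$. The integral is thus at most its value for $(\rho,w)=(A,w_*)$. These values describe the pericenter of $\mathcal O(A,b)$, so $\|\xi(b)\|\leqslant1/P_b(A,b)$.

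*Case $A<a$, $b\geqslant B$.* If $a=B$, then $\rho=a$ and $\xi(a)=0$. Otherwise $V_L(B)\leqslant V_L(a)$ gives $w\geqslant w_*>\Omega(a)$, where $w=L/a^2$ and $w_*=P(a,B)/a$. Moreover,

$$\|\xi(a)\|^2=\int_a^\rho\frac{2\sigma}{a^2}\left(\frac{\Omega(a)^2-\Omega(\sigma)^2}{(w^2-\Omega(a)^2)^2}+\frac1{w^2-\Omega(a)^2}\right)d\sigma.$$

The integrand is positive and decreases with $w$. Comparison with the apocenter of $\mathcal O(a,B)$ gives $\|\xi(a)\|\leqslant1/Q_a(a,B)$. □

**Theorem 1.** *In a stable field, the apsidal rule holds if and only if $\Omega'\leqslant0$ on $\mathcal R$ and every orbit $\mathcal O(a,b)$ satisfies*

$$\big(PQ+c(a)^2\big)\big(PQ+c(b)^2\big)\leqslant PQ\,(P+Q)^2.\tag{13}$$

*In that case, every transfer whose largest radius is $B$, the terminal orbits included, costs at least $C(B)$.*

*Proof.* For $a<b$, the inequality (13) reads $(1+X)(1+Y)\leqslant(1+q)(1+1/q)$. By (10), this is $S^+_{ab}\leqslant0$.

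*Sufficiency.* Lemma 2 gives $\Delta\leqslant C(B)$ for every admissible $B$. For the lower bound, extend a given transfer by coasting for a full period at each end, and let $B$ be its largest radius. Fix $A\in\mathcal R$ below its smallest radius. The apsides depend continuously on the state near any orbit, circular or not. By Lemma 1, it therefore suffices to treat a regular trajectory, taking for $(a_i,b_i)$ the end values of $(\hat a,\hat b)$.

For $a\leqslant b\leqslant B$, define

$$\Psi^\pm(a,b)=S^\pm(a,B)-P(a,b).$$

Clearly $\Psi^\pm_b=-P_b$. Since $S^-_{ab}\geqslant0$, $Q_a\geqslant0$ and $S^+_{ab}\leqslant0$, we have

$$S^-_a(a,b)\leqslant S^-_a(a,B)\leqslant S^+_a(a,B)\leqslant S^+_a(a,b).$$

Subtracting $P_a(a,b)$ gives $|\Psi^\pm_a|\leqslant Q_a(a,b)$. By Lemma 4, the functions $\psi^\pm(\tau)=\Psi^\pm(\hat a(\tau),\hat b(\tau))$ satisfy $|\dot\psi^\pm|\leqslant\|f\|$.

Let $\tau_*$ be a time at which $\rho=B$. Then $\hat b(\tau_*)=B$, so $\psi^+(\tau_*)+\psi^-(\tau_*)=0$. Splitting the transfer at $\tau_*$, we get

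$$\int_0^T\|f\|\,d\tau\geqslant\big(\psi^\pm(0)-\psi^\pm(\tau_*)\big)+\big(\psi^\mp(T)-\psi^\mp(\tau_*)\big)=\Psi^\pm(a_0,b_0)+\Psi^\mp(a_1,b_1).$$

The larger of these two bounds is $C(B)$.

*Necessity.* Suppose that one of the two conditions fails. By Lemma 3, there are $a_*<b_*$ at which $S^-_{ab}<0$ or $S^+_{ab}>0$. Take $a_0\neq a_1$ close to $a_*$, and $b_0<b_1$ close to $b_*$.

We first check that $\inf C=C(b_1)$. Fix $b'\in\mathcal R$ with $b'>b_*$. On $[b_1,b']$ the derivative $C'(B)$ is uniformly close to $2P_b(a_*,B)>0$. For $B\geqslant b'$, we have $C(B)\geqslant P(a_0,b')-P(a_0,b_0)$, which stays away from zero, whereas $C(b_1)$ is small.

Now consider the two-impulse transfer through $\mathcal O(a_1,b_0)$. Its cost is
$$\widetilde C=|Q(a_1,b_0)-Q(a_0,b_0)|+P(a_1,b_1)-P(a_1,b_0),$$
and

$$\widetilde C-C(b_1)=\int_{a_0}^{a_1}\!\!\int_{b_0}^{b_1}\big(P_{ab}-\operatorname{sign}(a_1-a_0)\,Q_{ab}\big)\,db\,da.$$

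Choose $a_1>a_0$ if $S^-_{ab}<0$, and $a_1<a_0$ otherwise. Then $\widetilde C<C(b_1)$, and Lemma 2 shows that (6) fails. □

If $a_0\leqslant a_1$, then (5) gives

$$C'(B)=S^-_b(a_0,B)+S^+_b(a_1,B).\tag{14}$$

When $c$ is nondecreasing, both terms are positive. Indeed, with $\delta=\ln(b/a)$,
$$PQ\sinh\delta=U(b)-U(a)=\int_a^bc(s)^2\,\frac{ds}s\leqslant c(b)^2\delta,$$
so $Y>1$. If the rule holds in such a field, the Hohmann-type transfer is always optimal.

### 2.3 Fields with increasing angular velocity

Let $I$ be a primitive of $\Omega$, and set

$$\Theta(s;\rho,v)=\Phi_{\Omega(s),s}(\rho,v)-c(s)+I(s).$$

The following lemma holds in any field.

**Lemma 5.** *If $v_x>0$, then at $s=\rho$ the derivative $\partial_s\Theta$ is a nonnegative multiple of $-\Omega'(\rho)$. If moreover $v_h=0$, then $\Theta(\rho;\rho,v)=v_x+I(\rho)$.*

*Proof.* By (7), $\partial_s\big(\Phi_{\Omega(s),s}^2\big)=2\Omega'(s)(L+\ell(s))$. Also $(I-c)'=-s\Omega'$. At $s=\rho$ one has $\Phi=\|v+c\mathbf e\|$, so

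$$\partial_s\Theta=-\rho\,\Omega'(\rho)\left(1-\frac{v_x+c}{\|v+c\,\mathbf e\|}\right).$$

Both assertions follow. □

If $\Omega'>0$, the field is stable and $G_{\pm\Omega(s),s}\geqslant0$ on all of $\mathcal R$. Then (8) applies to every trajectory, with $w=\pm\Omega(s)$.

**Theorem 2.** *Assume $\Omega'>0$ on $\mathcal R$, and let $\mathcal O_i=\mathcal O(a_i,b_i)$ with $a_0\leqslant a_1$. Let $v^i(s)$ be the velocity on $\mathcal O_i$ at radius $s$, with $v^i_h\geqslant0$.*

1. *If $a_1\leqslant b_0$, a single impulse is optimal:*
$$\Delta(\mathcal O_0,\mathcal O_1)=\min\{\|v^1(s)-v^0(s)\|\ :\ a_1\leqslant s\leqslant\min(b_0,b_1)\}.$$
2. *If $b_0<a_1$, then*
$$\Delta(\mathcal O_0,\mathcal O_1)=P(a_1,b_1)-Q(a_0,b_0)+\int_{b_0}^{a_1}\Omega(s)\,ds.$$
*This is the cost of circularizing at $b_0$, spiraling slowly to $a_1$, and raising the apocenter to $b_1$.*

*Proof.* Both upper bounds follow from Lemma 2, since $\ell'/\rho=c'+\Omega$.

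For the first lower bound, consider on $[a_1,\min(b_0,b_1)]$ the continuous functions

$$\Lambda^\pm=(v_x^0\pm c)\,v_h^1-(v_x^1\pm c)\,v_h^0.$$

At $a_1$ we have $v^1_h=0$ and $v^1_x\geqslant c$, so both are nonpositive. If the right endpoint is $b_0$, then $v_h^0=0$ and $\Lambda^+\geqslant0$ there. If it is $b_1$, then $v_h^1=0$, $v_x^1\leqslant c$ and $\Lambda^-\geqslant0$ there.

Hence, for some $s$ and one choice of sign, the vectors $v^0(s)\pm c(s)\mathbf e$ and $v^1(s)\pm c(s)\mathbf e$ are collinear. They lie in the closed upper half-plane. They therefore lie on a common half-line from the origin, unless both are horizontal, in which case this is true with the sign $+$. Their norms are the constant values of $\Phi_{\pm\Omega(s),s}$ on the two orbits. By (8), every transfer costs at least the difference of these norms, which is $\|v^1(s)-v^0(s)\|$.

For the second lower bound, we may assume by coasting that the transfer starts at the apocenter of $\mathcal O_0$ and ends at the pericenter of $\mathcal O_1$. Take a regular approximation and set
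$$s(\tau)=\min\Big(a_1,\max_{[0,\tau]}\rho\Big).$$
This Lipschitz function is nondecreasing from $b_0$ to $a_1$, and $\dot s=0$ almost everywhere on $\{s\neq\rho\}$. By (8) and Lemma 5,

$$\frac d{d\tau}\Theta(s(\tau);\rho,v)\leqslant\|f\|+\dot s\,\partial_s\Theta\leqslant\|f\|.$$

The cost is thus at least $[v_x+I(\rho)]_0^T$, which tends to the stated value. □

### 2.4 Unstable fields

**Lemma 6.** *If $\ell'\leqslant0$ on $[a,b]$, then $\int_a^b\Omega\leqslant(b-a)\,\omega(a,b)$.*

*Proof.* Let $\nu$ be the probability measure $\frac{ab}{b-a}s^{-2}ds$ on $[a,b]$. The functions $\ell^2$ and $1/s$ are both nonincreasing. The inequalities of Chebyshev and Jensen give

$$(ab\,\omega)^2=\frac{\int\ell^2s^{-1}d\nu}{\int s^{-1}d\nu}\geqslant\int\ell^2d\nu\geqslant\Big(\int\ell\,d\nu\Big)^2=\Big(\frac{ab}{b-a}\int_a^b\Omega\Big)^2.\qquad\square$$

**Theorem 3.** *Assume $\ell'\leqslant0$ on $\mathcal R$. Then all orbits are circular. Between the radii $\rho_1<\rho_0$, the infimum is the cost of the slow spiral:*

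$$\Delta=\int_{\rho_1}^{\rho_0}\frac{|\ell'(s)|}{s}\,ds.$$

*Proof.* A noncircular orbit would have apsides $a<b$ with $\ell(a)<L<\ell(b)$, which is impossible. The upper bound is Lemma 2.

For the lower bound, take a regular approximation of a transfer from $\rho_0$ to $\rho_1$, and cut it at the finitely many zeros of $v_h$. On each piece $\rho$ is monotone, and $v_h=0$ at both ends. We claim that the increment of $v_x+I(\rho)$ over each piece is at most its cost. Note that $\Omega'<0$.

On a descending piece, $\dot\rho\,\partial_s\Theta\leqslant0$ at $s=\rho$, by Lemma 5. Since $G_{\Omega(s),s}(s)=0$, it follows from (3) and (7) that $\frac d{d\tau}\Theta(\rho;\rho,v)\leqslant\|f\|$. This proves the claim for such a piece.

On a piece ascending from $a$ to $b$, apply (8) and (9) to $\Phi_{\omega(a,b),a}$. The cost is at least the increment of $v_x+\omega(a,b)\rho$. By Lemma 6, this is at least the increment of $v_x+I(\rho)$.

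Summing over the pieces and passing to the limit, we find that the cost is at least
$$[c+I]_{\rho_0}^{\rho_1}=\int_{\rho_1}^{\rho_0}\frac{|\ell'(s)|}s\,ds.\qquad\square$$

## 3 Applications

### 3.1 From the flat to the round Earth

For the family (1), set $\kappa=1/(2\lambda_2)$. Then

$$c^2=\frac{\mu\,(r_T+h)}{\lambda_2(r_T+\lambda_1h)^2},\qquad \chi:=\frac{d\ln c}{d\ln\rho}=\kappa\left(1-\frac{2\lambda_1(r_T+h)}{r_T+\lambda_1h}\right).$$

The signs of $\Omega'$ and $\ell'$ are those of $\chi-1$ and $\chi+1$. One has $\chi\equiv\kappa$ if $\lambda_1=0$, and $\chi\equiv-\kappa$ if $\lambda_1=1$. Otherwise $\chi$ decreases strictly from $\kappa$ to $-\kappa$ as $h$ runs over $(-r_T,+\infty)$.

**Lemma 7.** *Let $\delta>0$, $1/2\leqslant\kappa\leqslant1$ and $z=\kappa\sinh\delta/\sinh(\kappa\delta)$. Then*
$$z^2+2z\cosh(\kappa\delta)\leqslant1+2\cosh\delta.$$

*Proof.* With $x=\kappa\delta$ and $M=\sinh\delta/\delta$, the left-hand side is
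$$F(x)=\frac{M^2x^2}{\sinh^2x}+2Mx\coth x.$$
Its derivative is

$$F'(x)=\frac{2Mx^3}{\sinh^2x}\left(\frac{\sinh x\cosh x-x}{x^3}-M\,\frac{x\coth x-1}{x^2}\right).$$

The first quotient in the parentheses increases, because its power series has nonnegative coefficients. The second equals $\sum_{n\geqslant1}2/(x^2+n^2\pi^2)$ and decreases. Hence $F'$ can only change sign from negative to positive, and the maximum of $F$ on $[\delta/2,\delta]$ is at an endpoint. Finally,

$$F(\delta/2)=3\cosh^2(\delta/2)\leqslant4\cosh^2(\delta/2)-1=1+2\cosh\delta=F(\delta).\qquad\square$$

**Theorem 4.** *Consider (1) with $\lambda_1\in[0,1]$ and $\lambda_2>0$.*

1. *For $\mathcal H=(-r_T,+\infty)$, the apsidal rule holds if and only if*
$$\tfrac12\leqslant\lambda_2\leqslant1\quad\text{and}\quad(\lambda_1,\lambda_2)\neq(1,\tfrac12).$$
2. *For $\lambda_2\leqslant1$ and an arbitrary interval $\mathcal H$, the value of $\Delta$ is given for all pairs of orbits*
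   - *by Theorem 2, if $\chi>1$ on $\mathcal H$;*
   - *by the apsidal rule, if $-1<\chi\leqslant1$ on $\mathcal H$;*
   - *by Theorem 3, if $\chi\leqslant-1$ on $\mathcal H$.*

*Proof.* Let $a<b$ and $\delta=\ln(b/a)$. Let $r_-<r_+$ be the corresponding values of $r_T+h$, and $d_-\leqslant d_+$ those of $r_T+\lambda_1h$. Then $r_+/r_-=e^{2\kappa\delta}$, $1\leqslant d_+/d_-\leqslant e^{2\kappa\delta}$, and

$$PQ\sinh\delta=U(b)-U(a)=\frac{\mu(r_+-r_-)}{d_-d_+}.$$

It follows that $X=ze^{-y}$ and $Y=ze^y$, where

$$z=\frac{\kappa\sinh\delta}{\sinh(\kappa\delta)},\qquad y=\kappa\delta-\ln\frac{d_+}{d_-}\in[-\kappa\delta,\kappa\delta].$$

The condition (13) becomes

$$z^2+2z\cosh y\leqslant1+2\cosh\delta.\tag{15}$$

In the second assertion, only the middle case needs a proof. There the field is stable, $\Omega'\leqslant0$ and $\kappa\geqslant1/2$. If $\kappa\leqslant1$, then (15) follows from Lemma 7. If $\kappa>1$, then $z<1$. Lemma 3 gives $ze^{-|y|}\geqslant e^{-\delta}$, so $|y|\leqslant\delta$ and (15) holds again. Theorem 1 applies in both cases.

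We turn to the first assertion. The inequalities $-1<\chi\leqslant1$ are necessary for the rule, by its definition and Theorem 1. They hold at all altitudes exactly when $\lambda_2\geqslant1/2$ and $(\lambda_1,\lambda_2)\neq(1,1/2)$. If also $\lambda_2\leqslant1$, we have just proved the rule. If $\lambda_2>1$, then $\kappa<1/2$, and $z^2\sim\kappa^2e^{2(1-\kappa)\delta}$ grows faster than $e^\delta$. Thus (15) fails for large $\delta$. □

On the edges $\lambda_1=0$ and $\lambda_1=1$ the function $\chi$ is constant. Theorem 4 therefore solves the problem there for all $\lambda_2\in(0,1]$, with no restriction on the altitude. Since $\ell'/\rho=(1+1/\chi)c'$, the values for two circular orbits with speeds $c_0$ and $c_1$ are as follows.

| | $0<\lambda_2<1/2$ | $\lambda_2=1/2$ | $1/2<\lambda_2\leqslant1$ |
|---|---|---|---|
| $\lambda_1=0$ | $(1+2\lambda_2)\,\lvert c_1-c_0\rvert$ | $2\,\lvert c_1-c_0\rvert$ | cost of the Hohmann transfer |
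| $\lambda_1=1$ | $(1-2\lambda_2)\,\lvert c_1-c_0\rvert$ | $0$ | $\inf_B C(B)$ |

The procedure of [2] introduces the curvature along the edge $\lambda_1=1$. On the first half of that edge the only orbits are circular and unstable. At its midpoint, any two of them can be joined with arbitrarily little fuel.

### 3.2 Equatorial transfers around an oblate planet

In the equatorial plane of an oblate planet, the $J_2$ model is the central field

$$U(\rho)=-\frac\mu\rho-\frac{\mu J_2r_T^2}{2\rho^3},\qquad\mathcal R=(r_T,+\infty),\qquad J_2\geqslant0.$$

Here $\Omega'<0$ and $\ell^2=\mu\big(\rho+\frac32J_2r_T^2/\rho\big)$. The field is stable exactly when $J_2\leqslant2/3$.

**Theorem 5.** *In this field, the apsidal rule holds if and only if $J_2\leqslant2/15$. If $J_2\leqslant1/100$ and $a_0\leqslant a_1\leqslant8a_0$, then $\Delta(\mathcal O_0,\mathcal O_1)$ is the cost of the Hohmann-type transfer.*

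*Proof.* We may assume that the field is stable. Put
$$\varepsilon=\frac{J_2r_T^2}{2a^2},\qquad \zeta=\frac{\varepsilon}{1+\varepsilon(1+q+q^2)}.$$
The definitions of $X$ and $Y$ give

$$X=\frac{1+q}{2q}\big(1+\zeta(1-q)(2+q)\big),\qquad Y=\frac{1+q}2\big(1-\zeta(1-q)(1+2q)\big).\tag{16}$$

After expansion and division by $(1-q)^2$, the condition (13) becomes

$$(1+q)^2\,\zeta\,\big(5-\zeta(2+q)(1+2q)\big)\leqslant1.\tag{17}$$

If $J_2\leqslant2/15$, then $\zeta\leqslant1/K$ with $K=16+q+q^2$. The left-hand side of (17) increases with $\zeta$ on $[0,1/16]$, so it is at most

$$\frac{(1+q)^2(78+3q^2)}{K^2}\leqslant\Big(\frac{9(1+q)}K\Big)^2\leqslant1.$$

The last step uses $K-9(1+q)=(1-q)(7-q)\geqslant0$.

If $J_2>2/15$, choose $a>r_T$ such that $\varepsilon$ is slightly larger than $1/15$. As $q\to1$, $\zeta$ tends to a number $\zeta_1$ slightly larger than $1/18$. The left-hand side of (17) tends to $4\zeta_1(5-9\zeta_1)>1$. The first assertion now follows from Theorem 1.

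For the second, we show that (14) is nonnegative for $B>a_1$. By (10), $S^-_b>0$ and

$$\Big(\frac{b\,S^\pm_b}{c(b)}\Big)^2=\frac{q\,(1\mp Y)^2}{(1\mp q)^2\,Y}.$$

Since $\zeta\leqslant1/200$, the formula (16) gives

$$0.99\,\frac{1+q}2\leqslant Y\leqslant\frac{1+q}2,\qquad 0\leqslant1-Y\leqslant1.03\,\frac{1-q}2.$$

Let $q_i=a_i/B$, so that $q_1\leqslant8q_0$. The function $(1+Y)^2/Y$ decreases on $(0,1]$. Using also $1.03^2/0.99<9/8$ and $(1+q_0)^3\leqslant1+8q_0$, we obtain

$$\Big(\frac{B\,S^+_b(a_1,B)}{c(B)}\Big)^2\leqslant\frac98\,\frac{q_1}{2(1+q_1)}\leqslant\frac{9q_0}{2(1+8q_0)}\leqslant\frac{q_0(3+q_0)^2}{2(1+q_0)^3}\leqslant\Big(\frac{B\,S^-_b(a_0,B)}{c(B)}\Big)^2.$$

Hence $C$ is nondecreasing. □

For the Earth, $J_2\approx1.08\times10^{-3}$ and the geostationary radius is about $6.6\,r_T$. In the $J_2$ model, no equatorial trajectory from a low circular orbit to the geostationary orbit is therefore cheaper than the modified Hohmann transfer of [3], whatever its duration and its number of burns.

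## 4 Conclusion

Up to a change of radius and time, the curved models of the continuation of [2] are central field problems. This allowed us to compute their minimal consumption with free final time. Without altitude constraint, the apsidal rule holds exactly for $1/2\leqslant\lambda_2\leqslant1$, apart from one degenerate point. The lower threshold corresponds to the harmonic force when $\lambda_1=0$ and to the inverse-cube force when $\lambda_1=1$. The upper threshold comes from very eccentric orbits. The criterion (13) involves only four speeds attached to an orbit and can be tested in any stable field.

Some questions are not settled here. For $0<\lambda_1<1$ and $\lambda_2<1/2$, we have not treated transfers that cross from one layer to another. We have not determined whether, throughout the family, the scalar infimum in (6) is always reached at an end of its interval, as it is in the Kepler field. Finally, introducing the curvature before the variable gravity keeps the field stable for every $\lambda_2>0$. It would be interesting to know whether this order improves the shooting method when the final time is fixed.

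## 5 Appendix: proof of the approximation lemmas

*Proof of Lemma 1.* Every pair $(\rho,v_x)\in W^{2,1}\times W^{1,1}$ with $\rho(\cdot)\in\mathcal R$ defines a trajectory of (2), with control

$$f_x=\dot v_x+\frac{v_x\dot\rho}\rho,\qquad f_h=\ddot\rho-\frac{v_x^2}\rho+U'(\rho).\tag{18}$$

The cost is continuous for these norms, and it is unchanged when $v_x$ is replaced by $|v_x|$. Approximate $\rho$ and $|v_x|$ by polynomials in these norms.

Add a small cubic to the first polynomial to restore the end values of $\rho$ and $\dot\rho$. If the result is constant, add a small multiple of $\tau^2(T-\tau)^2$. Then add a small constant to the second polynomial, so that it is positive and differs from $c(\rho)$ at the finitely many zeros of $\dot\rho$. □

*Proof of Lemma 2.* For the spiral, take a smooth monotone function $\bar\rho$ on $[0,1]$ that joins the two radii and is constant near both ends. Set $\rho(\tau)=\bar\rho(\varepsilon\tau)$ and $v_x=c(\rho)$. By (18), $f_x=\ell'(\rho)\dot\rho/\rho=O(\varepsilon)$ and $f_h=O(\varepsilon^2)$, on an interval of length $1/\varepsilon$. This proves the second assertion.

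For the impulse, let $s$ be the common radius. Choose $A,B\in\mathcal R$ such that both orbits lie in $(A,B)$. A state $(s,v)$ belongs to an orbit contained in $(A,B)$ exactly when $v_x>0$, $V_L(A)>E$ and $V_L(B)>E$. These conditions read

$$v_x\sqrt{s^2/A^2-1}>\sqrt{v_h^2+2(U(s)-U(A))},\qquad v_h^2+(1-s^2/B^2)\,v_x^2<2(U(B)-U(s)).$$

They define a convex set of velocities, which therefore contains the segment $[v^0,v^1]$. Divide this segment into $n$ equal increments $\mathbf d$.

For one increment, let $\mathbf x_0(\tau)$ and $\mathbf x_1(\tau)$ be the two free motions in Cartesian coordinates, issued from the same point at $\tau=0$. By smooth dependence on the initial velocity, $\mathbf x_1-\mathbf x_0=\tau\,\mathbf y(\tau)$, with $\mathbf y(0)=\mathbf d$ and $\|\mathbf y\|_{C^2[-1,1]}=O(\|\mathbf d\|)$, uniformly along the segment. For $0<\eta<1$, set

$$\mathbf x(\tau)=\mathbf x_0(\tau)+\frac{(\tau+\eta)^2}{4\eta}\,\mathbf y(\tau),\qquad|\tau|\leqslant\eta.$$

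This curve has the position and velocity of $\mathbf x_0$ at $-\eta$, and those of $\mathbf x_1$ at $\eta$. It stays within $O(\|\mathbf d\|)$ of $\mathbf x_0$. Its control is $\mathbf d/(2\eta)+O(\|\mathbf d\|)$, so its cost is $\|\mathbf d\|(1+O(\eta))$.

Since $(\rho,v)$ is periodic or constant on each intermediate orbit, the $n$ burns can be connected by coasting arcs. The total cost is $\|v^1-v^0\|(1+O(\eta))$, and the control is $O(1/(n\eta))$. Taking $\eta=n^{-1/2}$ and letting $n\to\infty$ completes the proof. □
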